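\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\wt}{\widetilde{\mathbf{w}}}
\newcommand{\tp}{^{\mathsf{T}}}

\begin{document}
\title{A Short Proof of the Error Bound for\\ Decentralized Sparse Multitask RLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multitask estimation over a network, neighboring nodes cooperate to learn different but similar vectors from streaming data. Cao and Liu proposed a subgradient method for the sparse recursive least squares (RLS) form of this problem, and their main theorem bounds its asymptotic mean error. Their analysis concerns an averaged method, in which sample correlations are replaced by their limiting means. We prove the same bound for that method, with the same constant and the same range of step sizes, from a sum of squares and the triangle inequality. Their condition on the node degrees turns out to be unnecessary. We also show that the averaging must be regarded as part of the theorem: for the online method without averaging, the inequality as printed is false, even with bounded inputs and no noise. Finally, for bounded inputs and small step size $\alpha$, we prove that the online method satisfies the bound up to a factor $1+O(\alpha)$, and that this order cannot be improved.
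\end{abstract}

\section{Introduction}

Adaptive networks estimate unknown vectors from streaming data by exchanging information between neighbors. Two kinds of prior knowledge are often built into such algorithms: sparsity of the vectors \cite{dilorenzo}, and similarity between the vectors of adjacent nodes \cite{proximal,graphs}. Cao and Liu \cite{caoliu} combined both in a recursive least squares (RLS) problem and proposed a decentralized online subgradient method for it. Their Theorem~1 bounds the mean error of this method in terms of the topology and the parameters. All our statements about \cite{caoliu} refer to its arXiv version of February 2017.

The proof in \cite{caoliu} begins by replacing the exponentially weighted sample correlations by their limiting means. This approximation is customary for RLS, and following Mateos and Giannakis \cite{mateos} we call the resulting system \emph{averaged}. The proof then diagonalizes the mean error recursion and unrolls it. Stability is obtained from Weyl's inequality and a bound on the spectral radius of the adjacency matrix, at the price of a condition on the degrees.

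We know of no other proof of this theorem, but the ideas needed to shorten it are standard. Di Lorenzo and Sayed \cite[Theorem~1]{dilorenzo} treat an $l_1$ subgradient as a bounded input to a stable recursion, as do \cite{proximal} and \cite{caoliu} itself. Nassif, Vlaski, Richard and Sayed \cite[Lemma~2]{graphs} use positive semidefiniteness of the graph Laplacian to show that a related multitask iteration is a contraction. Our short proof combines these two ideas. The paper contains three results.

\begin{itemize}
\item For the averaged method, which is the one analyzed in \cite{caoliu}, we prove the bound in a few lines (Theorem~\ref{t1}). The hypotheses are weaker, and the estimate holds at every time along every trajectory.
\item Read literally, the theorem of \cite{caoliu} concerns the online method without averaging. That statement cannot be proved, since it has counterexamples on every graph and for every forgetting factor (Theorem~\ref{t2}).
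\item For the online method with bounded inputs and small step size $\alpha$, we prove the bound up to a factor $1+O(\alpha)$, with no approximation (Theorem~\ref{t3}).
\end{itemize}

Section II recalls the method and the bound. Section III gives the short proof, and uses nothing that comes after it. Section IV treats the method without averaging, and Section V concludes.

\section{The Statement of the Problem}

Consider a simple undirected graph, not necessarily connected, with nodes $1,\dots,N$ and edge set $\mathcal{E}$. Let $\Omega_n$ be the set of neighbors of node $n$, and let $\Delta=\max_n|\Omega_n|$. At time $t\geq1$, node $n$ observes $\mb{u}_n(t)\in\mathbb{R}^M$ and $d_n(t)\in\mathbb{R}$. A vector without a node index denotes the stack of its $N$ blocks, and $\|\cdot\|$ is the Euclidean or spectral norm. The block Laplacian $\mb{L}$ is the symmetric matrix defined by $(\mb{Lx})_n=\sum_{m\in\Omega_n}(\mb{x}_n-\mb{x}_m)$.

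Fix a forgetting factor $\lambda\in(0,1)$, regularization weights $\beta,\gamma>0$ and a step size $\alpha>0$. The sample correlations are
\begin{equation}
\mb{R}_n(T)=\sum_{t=1}^T\lambda^{T-t}\mb{u}_n(t)\mb{u}_n(t)\tp,\qquad
\mb{p}_n(T)=\sum_{t=1}^T\lambda^{T-t}d_n(t)\mb{u}_n(t).
\end{equation}
The \emph{online method} \cite[Algorithm~2]{caoliu} starts from $\mb{w}(0)=\mb{0}$ and iterates
\begin{equation}\label{alg}
\begin{split}
\mb{w}_n(T)=\mb{w}_n(T-1)-\alpha\big[&2\mb{R}_n(T)\mb{w}_n(T-1)-2\mb{p}_n(T)\\
&+4\beta(\mb{Lw}(T-1))_n+\gamma\sgn(\mb{w}_n(T-1))\big].
\end{split}
\end{equation}
Here $\sgn$ acts entrywise, and $\sgn(0)$ may be any number in $[-1,1]$. We keep the numbering of the assumptions in \cite{caoliu}.

\begin{assump}
There are fixed vectors $\wt_n$ such that $d_n(t)=\mb{u}_n(t)\tp\wt_n+e_n(t)$.
\end{assump}
\begin{assump}
The inputs of node $n$ at different times are independent, and $\mb{R}_n=\E[\mb{u}_n(t)\mb{u}_n(t)\tp]$ does not depend on $t$.
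\end{assump}
\begin{assump}
The noises $e_n(t)$ of node $n$ are centered, mutually independent, and independent of its inputs.
\end{assump}
\begin{assump}
$\frac{2}{1-\lambda}\min_n\lambda_{\min}(\mb{R}_n)>4\beta(\Delta-\min_n|\Omega_n|)$.
\end{assump}
\begin{assump}
$\alpha<2/\lambda_{\max}(\mb{H})$, where $\mb{H}=\frac{2}{1-\lambda}\diag(\mb{R}_1,\dots,\mb{R}_N)+4\beta\mb{L}$.
\end{assump}

Write $\mb{f}(T)=\mb{w}(T)-\wt$ for the error, and set
\begin{equation}
W=\max_n\|\wt_n\|,\qquad K=\sqrt{N}\big(8\beta\Delta W+\gamma\sqrt{M}\big),\qquad \sigma=\|\mb{I}-\alpha\mb{H}\|.
\end{equation}
In the notation of \cite{caoliu}, $\mb{H}$ is $\boldsymbol{\Phi}-4\beta\mb{C}$ and $\sigma$ is $\|\boldsymbol{\Sigma}\|_2$. Theorem~1 of that paper asserts that, under Assumptions 1--5,
\begin{equation}\label{claim}
\sigma<1\qquad\text{and}\qquad\limsup_{T\to\infty}\|\E[\mb{f}(T)]\|\leq\rho:=\frac{\alpha K}{1-\sigma}.
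\end{equation}
Its derivation \cite[Section IV-B]{caoliu} starts by making the substitutions
\begin{equation}\label{avg}
\mb{R}_n(T)\ \longrightarrow\ \frac{\mb{R}_n}{1-\lambda},\qquad
\mb{p}_n(T)\ \longrightarrow\ \frac{\mb{R}_n\wt_n}{1-\lambda}
\end{equation}
in \eqref{alg}, and the error of these substitutions is not estimated. By the \emph{averaged method} we mean the iteration \eqref{alg} with \eqref{avg} in force.

\section{The Averaged Subgradient Method}

In this section we prove \eqref{claim} for the averaged method. Of Assumption 4 we use only its consequence that every $\mb{R}_n$ is positive definite.

Subtracting $\wt$ from both sides of the iteration gives
\begin{equation}\label{rec}
\mb{f}(T)=(\mb{I}-\alpha\mb{H})\mb{f}(T-1)-\alpha\mb{b}(T),\qquad
\mb{b}(T)=4\beta\mb{L}\wt+\gamma\sgn(\mb{w}(T-1)).
\end{equation}
Each of the $N$ blocks of $\mb{b}(T)$ has norm at most $4\beta\cdot2\Delta W+\gamma\sqrt{M}$, so $\|\mb{b}(T)\|\leq K$. For $\mb{x}\neq\mb{0}$,
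\begin{equation}\label{sos}
\mb{x}\tp\mb{Hx}=\frac{2}{1-\lambda}\sum_{n=1}^N\mb{x}_n\tp\mb{R}_n\mb{x}_n+4\beta\sum_{\{n,m\}\in\mathcal{E}}\|\mb{x}_n-\mb{x}_m\|^2>0.
\end{equation}
With Assumption 5, this places the eigenvalues of the symmetric matrix $\alpha\mb{H}$ in $(0,2)$, so $\sigma<1$. Since $\alpha K=(1-\sigma)\rho$, the triangle inequality in \eqref{rec} gives
\begin{equation}\label{step}
\|\mb{f}(T)\|-\rho\leq\sigma\big(\|\mb{f}(T-1)\|-\rho\big).
\end{equation}
Induction on $T$, together with $\|\E[\mb{f}(T)]\|\leq\E\|\mb{f}(T)\|$, completes the proof of the following theorem.

\begin{thm}\label{t1}
Suppose that every $\mb{R}_n$ is positive definite and that Assumption 5 holds. Then $\sigma<1$, and every trajectory of the averaged method satisfies
\begin{equation}
\|\mb{f}(T)\|\leq\rho+\sigma^T\big(\|\mb{f}(0)\|-\rho\big)\qquad\text{for all }T\geq1.
\end{equation}
In particular, the averaged method satisfies \eqref{claim} under Assumptions 1--5.
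\end{thm}

\begin{rem}
The proof in \cite{caoliu} splits $\mb{L}$ into its degree part and its adjacency part, and estimates their spectra separately. Keeping them together in \eqref{sos} removes Weyl's inequality, the spectrum of a Kronecker product and the spectral radius bound, and with them the degree term of Assumption 4. Measuring the excess over $\rho$ in \eqref{step} removes the change of basis, the unrolled recursion and the geometric series.
\end{rem}

\begin{rem}
The form in \eqref{sos} vanishes exactly when $\mb{x}$ is constant on each connected component and $\mb{R}_n\mb{x}_n=\mb{0}$ for all $n$. Hence Theorem~\ref{t1} remains true if only the sum of the $\mb{R}_n$ over each component is positive definite, and this condition is necessary for $\sigma<1$. Joint excitation conditions of this kind are familiar from distributed adaptive filtering \cite{chen}.
\end{rem}

\section{The Online Subgradient Method}

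In this section we ask what remains of \eqref{claim} without the substitutions \eqref{avg}. Let $\delta=\lambda_{\min}(\mb{H})$. We use two elementary facts. First, if $\delta>0$ and $\alpha\lambda_{\max}(\mb{H})\leq1$, then
\begin{equation}\label{small}
\sigma=1-\alpha\delta,\qquad\rho=K/\delta.
\end{equation}
Second, $\mb{0}\preceq\mb{L}\preceq2\Delta\mb{I}$, because $\|\mb{x}_n-\mb{x}_m\|^2\leq2\|\mb{x}_n\|^2+2\|\mb{x}_m\|^2$.

\subsection{A Counterexample}

For fixed $\lambda<1$, the matrices $\mb{R}_n(T)$ in general keep fluctuating, and successive ones are correlated. Correlated data are known to cause a bias of order $\alpha$ in linear stochastic approximation \cite{huo}. To determine the sign of this bias in an example, we use Harris's inequality \cite{harris}.

\begin{lem}[Harris]\label{harris}
If $X_1,\dots,X_k$ are nonnegative, coordinatewise nonincreasing functions of finitely many independent two-valued random variables, then $\E[X_1\cdots X_k]\geq\E[X_1]\cdots\E[X_k]$.
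\end{lem}

Take any graph and any $\lambda\in(0,1)$, and choose $\alpha,\beta>0$ with
\begin{equation}\label{par}
\alpha\leq(1-\lambda)/6,\qquad 8\beta\Delta<\alpha\lambda/4.
\end{equation}
Let $M=1$, $\gamma=1$, $\wt_n=1$, $e_n(t)=0$ and $\sgn(0)=0$. Give all nodes the same inputs $u(t)$, which are independent and uniform on $\{1,\sqrt3\}$. Then $\mb{R}_n=2$ and $\delta=4/(1-\lambda)>4\beta\Delta$, while $\alpha\lambda_{\max}(\mb{H})\leq\alpha(\delta+8\beta\Delta)<1$. Thus Assumptions 1--5 hold, and $\rho=\sqrt{N}(1+8\beta\Delta)/\delta$ by \eqref{small}.

All nodes have the same sample correlation $r_T\in[1,3/(1-\lambda)]$. By induction they also have the same iterate $w(T)$, so the Laplacian term vanishes. With $a_T=1-2\alpha r_T\in[0,1-2\alpha]$, the update is
\begin{equation}
w(T)=a_Tw(T-1)+\alpha\big(2r_T-\sgn(w(T-1))\big).
\end{equation}
Hence $w(T)>0$ for all $T\geq1$. The quantity $y(T)=1-w(T)$ therefore satisfies $y(1)=a_1\geq0$ and $y(T)=a_Ty(T-1)+\alpha$ for $T\geq2$, so that
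\begin{equation}\label{series}
y(T)\geq\alpha\sum_{k=0}^{T-2}\ \prod_{j=0}^{k-1}a_{T-j}.
\end{equation}
Since $u(t)^2$ has mean $2$ and variance $1$, we have $\E[r_T]\to2/(1-\lambda)$ and $\operatorname{Cov}(r_T,r_{T-1})\to\lambda/(1-\lambda^2)$. Consequently,
\begin{equation}
\E[a_T]\to\sigma,\qquad\E[a_Ta_{T-1}]\to q:=\sigma^2+\frac{\alpha^2\delta\lambda}{1+\lambda},
\end{equation}
and $q\leq(1-2\alpha)^2<1$. Each $a_t$ is a nonnegative nonincreasing function of the inputs. In each product in \eqref{series}, group the factors into consecutive pairs, with one left over if $k$ is odd, and apply Lemma~\ref{harris} to the groups. Fatou's lemma for the sum over $k$, and the identity $1-\sigma^2=\alpha\delta(1+\sigma)$, give
\begin{equation}
\liminf_{T\to\infty}\E[y(T)]\geq\frac{\alpha(1+\sigma)}{1-q}
=\frac1\delta\left(1-\frac{\alpha\lambda}{(1+\lambda)(1+\sigma)}\right)^{-1}
\geq\frac1\delta\left(1+\frac{\alpha\lambda}{4}\right).
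\end{equation}
As $\|\E[\mb{f}(T)]\|=\sqrt{N}\,\E[y(T)]$, we arrive at the following result.

\begin{thm}\label{t2}
For every graph, every $\lambda\in(0,1)$ and all $\alpha,\beta>0$ obeying \eqref{par}, the example above satisfies Assumptions 1--5, and the online method has
\begin{equation}
\liminf_{T\to\infty}\|\E[\mb{f}(T)]\|\geq\frac{1+\alpha\lambda/4}{1+8\beta\Delta}\,\rho>\rho.
\end{equation}
\end{thm}

\subsection{Convergence Analysis for Bounded Inputs}

We now bound the error of the online method from above. Suppose that Assumptions 1--3 hold and that $\delta>0$; by \eqref{sos}, Assumption 4 implies the latter. We take the values of $\sgn(0)$ to be determined by the data observed so far, and we add two hypotheses.

\begin{assump}
There is a constant $U$ with $\|\mb{u}_n(t)\|^2\leq U$ for all $n,t$. The stacked inputs $\mb{u}(1),\mb{u}(2),\dots$ are independent, and the family of all noises is independent of the family of all inputs.
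\end{assump}
\begin{assump}
$\theta:=\dfrac{2\alpha h^2}{(1-\lambda)\delta}<1$, where $h=\dfrac{2U}{1-\lambda}+8\beta\Delta$.
\end{assump}

Define
\begin{equation}
\mb{H}_T=2\diag(\mb{R}_1(T),\dots,\mb{R}_N(T))+4\beta\mb{L},\qquad
\mb{S}_T=\mb{I}-\alpha\mb{H}_T,\qquad\mb{D}_T=\mb{H}_T-\mb{H}.
\end{equation}
Both $\mb{H}_T$ and $\mb{H}$ lie between $\mb{0}$ and $h\mb{I}$, so $\|\mb{D}_T\|\leq h$ and $\delta\leq h$. Assumption 7 then gives $\alpha h<1$. Hence $\|\mb{S}_T\|\leq1$, and \eqref{small} applies. Let $\mathcal{F}_T$ be the $\sigma$-algebra generated by all the noises and by the inputs up to time $T$. From $\mb{R}_n(T)=\lambda\mb{R}_n(T-1)+\mb{u}_n(T)\mb{u}_n(T)\tp$ we get
\begin{equation}\label{drift}
\E[\mb{D}_T\mid\mathcal{F}_{T-1}]=\lambda\mb{D}_{T-1}.
\end{equation}

We first remove the noise. With $\mb{b}(T)$ defined as in \eqref{rec}, the exact error recursion is
\begin{equation}
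\mb{f}(T)=\mb{S}_T\mb{f}(T-1)-\alpha\mb{b}(T)+2\alpha\boldsymbol{\xi}(T),\qquad
\boldsymbol{\xi}_n(T)=\sum_{t=1}^T\lambda^{T-t}e_n(t)\mb{u}_n(t),
\end{equation}
and $\|\mb{b}(T)\|\leq K_0:=4\beta\|\mb{L}\wt\|+\gamma\sqrt{NM}\leq K$. Using these same vectors $\mb{b}(T)$, set $\mb{g}(0)=\mb{f}(0)$ and
\begin{equation}\label{g}
\mb{g}(T)=\mb{S}_T\mb{g}(T-1)-\alpha\mb{b}(T).
\end{equation}
Each $\mb{g}(T)$ is bounded and $\mathcal{F}_T$-measurable. The difference $\mb{f}(T)-\mb{g}(T)$ is a finite sum of noises multiplied by bounded functions of the inputs. It therefore has mean zero, so $\E[\mb{f}(T)]=\E[\mb{g}(T)]$.

The matrix $\mb{S}_T$ need not be a strict contraction. We show that it contracts on average in a slightly modified norm, which is an instance of Kushner's perturbed Lyapunov function method \cite{kushner}. Put
\begin{equation}
c=\frac{2\alpha\lambda}{1-\lambda},\qquad\mb{P}_T=\mb{I}-c\mb{D}_T.
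\end{equation}
Since $ch\leq\theta$, we have $(1-\theta)\mb{I}\preceq\mb{P}_T\preceq(1+\theta)\mb{I}$. Moreover,
\begin{align}
\mb{S}_T^2&\preceq(1-2\alpha\delta+\alpha^2h^2)\mb{I}-2\alpha\mb{D}_T,\\
\|\mb{S}_T\mb{D}_T\mb{S}_T-\mb{D}_T\|&=\alpha\|\mb{H}_T\mb{D}_T\mb{S}_T+\mb{D}_T\mb{H}_T\|\leq2\alpha h^2.
\end{align}
Because $\alpha^2h^2+2c\alpha h^2=\alpha^2h^2\frac{1+3\lambda}{1-\lambda}\leq2\alpha\delta\theta$, these two estimates combine to give
\begin{equation}
\mb{S}_T\mb{P}_T\mb{S}_T\preceq\mb{I}-(2\alpha+c)\mb{D}_T-2\alpha\delta(1-\theta)\mb{I}.
\end{equation}
The constant $c$ was chosen so that $\lambda(2\alpha+c)=c$. Thus, with $\eta=\alpha\delta\frac{1-\theta}{1+\theta}\in(0,1)$, equation \eqref{drift} yields
\begin{equation}\label{contract}
\E[\mb{S}_T\mb{P}_T\mb{S}_T\mid\mathcal{F}_{T-1}]\preceq\mb{P}_{T-1}-2\eta(1+\theta)\mb{I}\preceq(1-\eta)^2\mb{P}_{T-1}.
\end{equation}
Let $v_T=\big(\E[\mb{g}(T)\tp\mb{P}_T\mb{g}(T)]\big)^{1/2}$. Applying the triangle inequality for this norm to \eqref{g}, and then \eqref{contract}, we obtain
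\begin{equation}
v_T\leq(1-\eta)v_{T-1}+\alpha K_0\sqrt{1+\theta}.
\end{equation}
As in \eqref{step}, it follows that $\limsup_Tv_T\leq\alpha K_0\sqrt{1+\theta}/\eta$. Since $\|\E[\mb{g}(T)]\|\leq v_T/\sqrt{1-\theta}$, this establishes our last theorem.

\begin{thm}\label{t3}
Under Assumptions 1--3, 6 and 7, with $\delta>0$, the online method satisfies
\begin{equation}\label{final}
\limsup_{T\to\infty}\|\E[\mb{f}(T)]\|\leq\left(\frac{1+\theta}{1-\theta}\right)^{3/2}\frac{K_0}{\delta}\leq\left(\frac{1+\theta}{1-\theta}\right)^{3/2}\rho.
\end{equation}
\end{thm}

\begin{rem}
With the other parameters fixed, the factor in \eqref{final} is $1+O(\alpha)$ as $\alpha\to0$. This order is optimal: for a single node, the example of Theorem~\ref{t2} satisfies Assumption 6 and requires a factor of at least $1+\alpha\lambda/4$. We do not claim that the step size range of Assumption 7 is optimal. Lyapunov bounds for general linear recursions with Markovian data are given in \cite{srikant}. The purpose of \eqref{final} is to recover the particular constant $\rho$.
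\end{rem}

\begin{rem}
Suppose that $\wt_n+\wt_m\neq\mb{0}$ for at least one edge $\{n,m\}$. Then $\|\wt_n-\wt_m\|<2W$ by the parallelogram law, so $K_0<K$. None of $K_0$, $K$, $h$ and $\delta$ depends on $\alpha$. In the setting of Theorem~\ref{t3}, the online method therefore satisfies \eqref{claim} exactly as printed for all sufficiently small $\alpha$. This is consistent with Theorem~\ref{t2}, where $\beta\Delta$ is small relative to $\alpha$.
\end{rem}

\section{Conclusion}

For the averaged method that Cao and Liu analyze, their error bound follows from the positivity of one quadratic form and a one-step estimate, with no condition on the degrees. For the online method, the same inequality can fail under their assumptions. It holds up to a factor $1+O(\alpha)$ when the inputs are bounded, the independence assumptions hold jointly over the network, and the step size is small.

\end{document}
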